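# Parameter Recovery from Aggregated Data: A Moment Is Worth One Measurement, a Histogram Bin One Half

Claude

*Autonomous unpublished manuscript*

## 1. General Remarks on the Results

Bhowmik, Ghosh and Koyejo [2016] showed that a sparse linear model can be recovered from group means. Their supplement asks whether higher moments can lower the number of groups required, and shows that second moments need not help in the worst case. For histograms they obtain an error bound proportional to the bin width, which does not improve as the groups grow. We give sharp thresholds for both kinds of aggregate when the covariates are Gaussian.

With $k$ groups of $n$ individuals, the problem is the following:

$$\begin{aligned}&\text{Estimate:}&&\beta_0\in\mathbb R^d,\quad\|\beta_0\|=1\\&\text{Given:}&&\tfrac1n\textstyle\sum_{i}x_{ji}^{\otimes r}\ \ (r\le\tau),\qquad z_j=n^{-1/2}\sum_if(y_{ji}),\qquad j\le k\\&\text{where:}&&y_{ji}=\langle x_{ji},\beta_0\rangle+\sigma\nu_{ji},\qquad x_{ji}\sim N(0,I_d),\ \ \nu_{ji}\sim N(0,1)\end{aligned}\tag{1}$$

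All $x_{ji}$ and $\nu_{ji}$ are independent. The order $\tau$, the noise level $\sigma$ and the map $f:\mathbb R\to\mathbb R^L$ are fixed and known. Three choices of $f$ matter here:

1. the mean of the responses, which leads to ordinary compressed sensing;
2. their first $\tau$ moments;
3. a histogram with cut points $c_1<\dots<c_L$.

To our knowledge, sharp thresholds were known only in case 1. For case 2, moment matching was proposed in [Abid et al. 2017] and studied algebraically in [Tsakiris et al. 2020], without an algorithm polynomial in $d$. The lattice method of [Hsu et al. 2017] needs every response value exactly. For case 3, [Bhowmik et al. 2015] give an alternating imputation heuristic. With two bins the task is learning from label proportions, where known bounds concern orders of growth [Brahmbhatt et al. 2023; Busa-Fekete et al. 2025].

The closest recent work is [Gong et al. 2026], which uses Hermite moments and histograms of one noisy shuffled sample. Their estimator and their histogram test search over a net of the sphere, and the test uses more than $d\log d$ bins. Equations like those of case 2, without a planted solution, appear in [Montanari & Subag 2023], who analyse their Gaussian limit.

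Our starting point is the observation of [Bhowmik et al. 2016] that the sampling errors of covariates and responses are tied together by $\beta_0$. In (1) the population moments say nothing about $\beta_0$, so all the information lies in these errors. We show how much they hold and how to extract it.

Throughout, $d,n\to\infty$ **with no relation between them**, so the group size may grow arbitrarily slowly. "With high probability" (w.h.p.) means with probability tending to one.

Let $h_r$ be the orthonormal Hermite polynomials, and let $Y=W+\sigma\nu$ with $W,\nu$ independent standard normals. Assume that $f(Y)$ is centred, has all moments, and has nonsingular covariance $\Sigma$. Put $f_r=E[f(Y)h_r(W)]$, assume $f_1\neq0$, and define

$$\xi(q)=\sum_{r=1}^{\tau}q^rf_rf_r^\top,\qquad\Delta(q)=\Sigma-\xi(q),\qquad S(q)=\operatorname{tr}\big[\Delta(q)^{-1}\xi'(q)\big]\tag{2}$$

for $0\le q<1$. Bessel's inequality gives $\Delta(q)\succeq(1-q)\Sigma$.

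We say that $\beta_0$ has *profile* $B$ if the empirical law of the entries of $\sqrt d\,\beta_0$ converges to the law of $B$ in the Wasserstein-2 distance. Write $\operatorname{mmse}_B(\gamma)$ for the least mean squared error in estimating $B$ from $B+N(0,1/\gamma)$.

**Theorem 1.1 (general aggregates).** *Let $k/d\to\alpha\in(0,\infty)$ and $q_*<1$. Suppose that either*

*(a) $\alpha(1-q)S(q)>q$ on $[0,q_*]$, with $\beta_0$ arbitrary; or*

*(b) $\beta_0$ has a known profile $B$, and $\operatorname{mmse}_B(\alpha S(q))<1-q$ on $[0,q_*]$.*

*Then an algorithm making a bounded number of passes over the aggregates achieves $\|\hat\beta-\beta_0\|^2\le1-q_*$ w.h.p.*

For noiseless moments we take $f=(h_1,\dots,h_\tau)$. Then $S$ equals

$$S_\tau(q)=\sum_{r=1}^\tau\frac{rq^{r-1}}{1-q^r},\qquad\text{and we set}\qquad\lambda_\tau=\inf_{0<q<1}\frac{(1-q)S_\tau(q)}{q}.\tag{3}$$

We call $\beta_0$ *efficiently recoverable* if, w.h.p., every accuracy $\varepsilon$ is reached by that algorithm followed by $O(\log(1/\varepsilon))$ convex programs of size polynomial in $d$.

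**Theorem 1.2 (moments).** *Let $\sigma=0$ and $k/d\to\alpha\in(0,\infty)$, and let each group release its first $\tau$ moments.*

*(a) If $\alpha>1/\lambda_\tau$, every $\beta_0$ is efficiently recoverable. Moreover $\lambda_\tau=\tau$ for $\tau\le4$.*

*(b) Let $\beta_0$ have a known profile $B$ and $(\rho+o(1))d$ nonzero entries, where $\rho=P(B\ne0)$. It is efficiently recoverable if $\tau\alpha>\rho$ and $\operatorname{mmse}_B(\alpha S_\tau(q))<1-q$ on $[0,1)$.*

*(c) Let $T$ be a set of $s$ coordinates containing the support of $\beta_0$. If $k\tau<s-1$, then almost surely infinitely many unit vectors supported on $T$ fit the data.*

Thus mean, variance, skewness and kurtosis reduce the number of groups from $d$ to $d/4$ in polynomial time, and no method can do better.

**Theorem 1.3 (histograms).** *Let $\sigma=0$, and let each group release a histogram with $L$ fixed cut points. Let $\beta_0$ be $s$-sparse, where $s\to\infty$ and $s\le d$. Fix $\varepsilon>0$ and put*

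$$m_*=2s\Big(1+\frac{\log(d/s)}{\log n}\Big).$$

*In (a) and (b) the estimator may see all the covariates.*

*(a) If $kL\ge(1+\varepsilon)m_*$, there are an estimator and a constant $K$ such that, for every such $\beta_0$, w.h.p.*

$$\|\hat\beta-\beta_0\|\le K\min\big\{(d/s)^{1/\varepsilon}\,n^{-1},\ n^{-\varepsilon/(1+\varepsilon)}\big\}.$$

*(b) If $kL\le(1-\varepsilon)m_*$, there is $c>0$ such that every estimator has error at least $c$ w.h.p. for some such $\beta_0$.*

*(c) Let $L=1$, $|c_1|\le2$ and $k/d\to\alpha>2$. For a large enough fixed $\tau$, the algorithm of Theorem 1.1 has error at most $\varepsilon$ w.h.p. for every $\beta_0$.*

When $s$ is proportional to $d$, the error drops from a constant to $O(1/n)$ as the total number of cut points crosses $2s$, whatever the bin width. For unstructured $\beta_0$ and two bins as in (c), the threshold is $2d$ groups, and it is attained in polynomial time.

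Theorem 1.2 also covers groups whose population means are drawn independently from $N(0,a^2I)$, with $a$ known. Shift the covariates and responses of each group so that their sample means are multiplied by $(1+na^2)^{-1/2}$. This produces model (1) exactly, and the new moments are computable from the old ones.

The results rely on Gaussian covariates and a known norm. The estimator in Theorem 1.3(a) is not efficient. We do not prove that $1/\lambda_\tau$ is the best polynomial-time threshold for $\tau\ge5$.

## 2. Proofs of the Main Results

The algorithm is a form of approximate message passing [Donoho et al. 2009; Rangan 2011]. The standard theory keeps $kn/d$ fixed and iterates on individual records, so we give a separate analysis. Constants $C,c$ may change from line to line and never depend on $d$ or $n$.

The first lemma is the conditioning method of [Bolthausen 2014; Bayati & Montanari 2011], in a form close to that of [Li & Wei 2022].

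**Lemma 2.1.** *Let $X$ be a standard Gaussian matrix. Reveal a bounded number of products $Xe$ and $X^\top o$, where the vectors $e$ are orthonormal and so are the vectors $o$. Each vector may depend on earlier products and on independent side randomness. Then there are independent standard Gaussian vectors $\gamma_e,\zeta_o$, independent of the side randomness, such that at every stage*

$$Xe=\Gamma e+Z^\top e+\sum_oO_P(1)\,o,\qquad X^\top o=Zo+\Gamma^\top o+\sum_eO_P(1)\,e.$$

*Here $\Gamma=\sum_e\gamma_ee^\top$ and $Z=\sum_o\zeta_oo^\top$, and all sums run over the vectors used so far.*

*Proof.* Let $P,Q$ project onto the spans of the earlier $e$'s and $o$'s. By induction, given the past, $(I-Q)X(I-P)$ is distributed as the same compression of a fresh Gaussian matrix. On an enlarged probability space we may therefore write $(I-Q)Xe=(I-Q)\gamma_e$ for a new $e$, and $(I-P)X^\top o=(I-P)\zeta_o$ for a new $o$, with $\gamma_e,\zeta_o$ independent of the past.

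If $o$ precedes $e$, then $\langle o,Xe\rangle=\langle\zeta_o,e\rangle$. Hence

$$Xe=\gamma_e+\sum_{o\text{ before }e}\big(\langle\zeta_o,e\rangle-\langle\gamma_e,o\rangle\big)o.$$

The numbers $\langle\gamma_e,o\rangle$ for $o$ before $e$, and $\langle\zeta_o,e\rangle$ for $o$ after $e$, are standard normal. This gives the first formula, and the second is symmetric. □

Call an array indexed by $j$ or by $(j,i)$ *bounded* if, for every $p\geq1$, the average of the $p$-th powers of its absolute values is $O_P(1)$. Call it *negligible* if these averages are $o_P(1)$, and write $\simeq$ for equality up to a negligible array. By Hölder's inequality, products of bounded arrays are bounded, and a bounded array times a negligible one is negligible. Averaging over $i$ preserves both properties.

**Lemma 2.2.** *Let $\omega_{ji}$ be i.i.d. standard Gaussian vectors of fixed dimension, and let $k\to\infty$. Let $\psi,\chi$ be linear combinations of finitely many fixed functions with all moments. Their coefficients are $O_P(1)$ and may depend on all the data. Let $\bar E$ integrate over a fresh $\omega$ with the coefficients frozen, and put*

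$$[\psi]_j=n^{-1/2}\sum_i\big(\psi(\omega_{ji})-\bar E\psi\big).$$

*(i) The arrays $\psi(\omega_{ji})$ and $[\psi]_j$ are bounded. In particular $n^{-1}\sum_i\psi(\omega_{ji})\simeq\bar E\psi$.*

*(ii) $k^{-1}\sum_j[\psi]_j[\chi]_j=\bar E\psi\chi-\bar E\psi\,\bar E\chi+o_P(1)$.*

*(iii) For a fixed polynomial $g$ and a bounded array $\delta$, with $\psi,\chi$ evaluated at $\omega_{ji}$,*

$$n^{-1/2}\sum_i\psi\,g(\chi+n^{-1/2}\delta_{ji})\simeq n^{-1/2}\sum_i\psi\,g(\chi)+n^{-1}\sum_i\psi\,g'(\chi)\,\delta_{ji}.$$

*Proof.* By linearity, it suffices to prove (i) and (ii) for fixed functions. Rosenthal's inequality bounds every moment of $[\psi]_j$ uniformly in $n$. Markov's inequality then gives (i), and Chebyshev's gives (ii). In (iii) the Taylor remainder is $n^{-1/2}$ times a bounded array. □

For exact recovery we need bounds that hold at all points at once. Define $F_j:\mathbb R^d\to\mathbb R^\tau$ by

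$$F_{j,r}(u)=n^{-1/2}\sum_i\|u\|^r\,h_r\big(\langle x_{ji},u\rangle/\|u\|\big).$$

This is a homogeneous polynomial of degree $r$, computable from the moments of group $j$. Let $J_j(u)$ be the Jacobian of $F_j$, and put

$$R_j(u)=F_j(\beta_0)-F_j(u)-J_j(u)(\beta_0-u).$$

These quantities have heavy tails when $n$ is small, so we control a fractional power of them. Part (ii) below is a finite version of the change of density in [Maurey 1974].

**Lemma 2.3.** *Let $k/d\to\alpha>0$. W.h.p. the following hold for all $\|u\|\le2$ and all $v$.*

*(i) Writing $|\!|\!|A|\!|\!|=\big(k^{-1}\sum_j\|A_j\|^{1/\tau}\big)^\tau$,*

$$|\!|\!|J(u)v|\!|\!|\le C\|v\|,\qquad|\!|\!|(J(u)-J(\beta_0))v|\!|\!|\le C\|u-\beta_0\|\|v\|,$$

$$|\!|\!|F(u)-F(\beta_0)|\!|\!|\le C\|u-\beta_0\|,\qquad|\!|\!|R(u)|\!|\!|\le C\|u-\beta_0\|^2.$$

*(ii) For each $\kappa>0$ there is $K=K(\kappa)$ such that some $w\in[0,1]^k$ satisfies*

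$$\sum_jw_j\ge(1-\kappa)k,\qquad\sum_jw_jJ_j(u)^\top J_j(u)\preceq K^2kI.$$

*Proof.* Let $H_{j,r}$ be the symmetric multilinear form of $F_{j,r}$. Since $EF_{j,r}(u)F_{j,r}(u')=\langle u,u'\rangle^r$, its value at fixed unit vectors is a Gaussian polynomial of degree $r$ with second moment at most one. Hypercontractivity gives $E\exp(|H_{j,r}|^{1/\tau})\le C$.

By Chernoff's bound, w.h.p. $\sum_j|H_{j,r}|^{1/\tau}\le Ck$ at all $r$-tuples from a $(2\tau)^{-\tau}$-net of the sphere, since there are $e^{O(d)}$ such tuples. The function $|\cdot|^{1/\tau}$ is subadditive, so the supremum over all unit tuples is at most the maximum over the net plus half of that supremum. Multilinear expansion now gives (i).

For (ii), take $Q\succeq0$ of trace one and average the first bound over $v\sim N(0,Q)$. This gives $\sum_j(\operatorname{tr}J_jQJ_j^\top)^{1/(2\tau)}\le Ck$, so at most $\kappa k$ of these traces exceed $K^2$. Thus for each $Q$ some $w\in[0,1]^k$ of sum at least $(1-\kappa)k$ has $\sum_jw_j\operatorname{tr}J_jQJ_j^\top\le K^2k$. The minimax theorem supplies one $w$ for all $Q$. □

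The last lemma is the source of the factor one half for histograms.

**Lemma 2.4.** *Let $u,\beta$ be unit vectors and $r=\min\{\|u-\beta\|,\|u+\beta\|\}$. The probability that they give the same histogram on one group is at most $(C/(nr))^{L/2}$.*

*Proof.* Put $Y=\langle x,\beta\rangle$, $Y'=\langle x,u\rangle$ and $D=(1\{Y'>c_b\}-1\{Y>c_b\})_{b\le L}$. We must bound the probability that $n$ independent copies of $D$ sum to zero.

Given $Y'$, the variable $Y$ is normal with standard deviation $\varsigma\ge r/\sqrt2$. Fix $b$, and choose a bin that contains $Y$ with probability at least $1/(L+1)$ given $Y'=c_b$. This probability stays above a constant when $|Y'-c_b|\le c\varsigma$, because the conditional mean moves by at most $c\varsigma$. Using the two halves of this window, we find two values of $D$ that differ by the $b$-th coordinate vector and each have probability at least $cr$.

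The law of $D$ is therefore a mixture in which, for each $b$, a fair choice between these two values has weight at least $c'r$. Let $n_b$ copies fall in the $b$-th component. Condition on the component labels and on the values of all remaining copies. Up to a shift, the sum has independent $\mathrm{Bin}(n_b,1/2)$ coordinates, so its largest atom is at most $\prod_b(1+n_b)^{-1/2}$. Hölder's inequality and the Chernoff bound for $n_b$ bound the expectation of this product by $(C/(nr))^{L/2}$. □

### 2.1. Proof of Theorem 1.1

*Proof.* **Constants.** We first define a scalar recursion that does not depend on $d$ or $n$. Let $U_0\sim N(0,1)$ be independent of $B$. Given $U_0,\dots,U_t$ with unit second moments, put $\mu_t=E[BU_t]$, $q_t=\mu_t^2$, and

$$g_t=\sum_{r\le\tau}\mu_t^rf_rh_r,\qquad\phi_t=\sum_{r\le\tau}\mu_t^{r-1}f_rh_r',\qquad M_t=\frac{\Delta(q_t)^{-1}}{S(q_t)},$$

with $0^0=1$. Let $(W,W_0,\dots,W_t)$ be centred Gaussian with the same second moments as $(B,U_0,\dots,U_t)$, and let primes denote an independent copy. Set

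$$\psi_t=f(W+\sigma\nu)-g_t(W_t),\qquad A_t=\phi_t(W_t')^\top M_t\psi_t.$$

Let $(N_0,\dots,N_t)$ be centred Gaussian, independent of $(B,U_0)$, with covariances $E[A_lA_{l'}]/\alpha$. Hermite orthogonality gives $E\psi_t\psi_t^\top=\Delta(q_t)$ and $E\phi_t\phi_t^\top=\xi'(q_t)$. Therefore

$$\operatorname{Var}N_t=\frac1{\alpha S(q_t)}.\tag{4}$$

Finally put

$$U_{t+1}=\eta_t(B+N_t),\qquad\theta_{t+1}=\alpha^{-1}E\,\eta_t'(B+N_t),$$

where $\eta_t$ is a nonconstant Lipschitz function with $EU_{t+1}^2=1$ and $\mu_{t+1}>0$.

Both families $(B,U_0,\dots,U_t)$ and $(A_0,\dots,A_t)$ are linearly independent. To see this, assume it for the first family, and consider a vanishing combination of the $A$'s whose last nonzero coefficient has index $l$. By (4), $l\ge1$. Average over the primed variables, using $E\phi=f_1$. Then take the covariance with the part of $W_l$ independent of $W,W_0,\dots,W_{l-1}$. The result is a nonzero multiple of $\mu_lf_1^\top M_lf_1>0$, a contradiction. Hence $N_t$ is nondegenerate given $N_0,\dots,N_{t-1}$. Since $\eta_t$ is nonconstant, $U_{t+1}$ lies outside the span of its predecessors.

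**Algorithm.** Draw $u_0$ uniformly from the unit sphere. Stack the covariates into $X\in\mathbb R^{kn\times d}$. Omitting terms with index $-1$, iterate

$$\begin{aligned}p_{t,j}&=M_t\Big(z_j-n^{-1/2}\sum_ig_t(\langle x_{ji},u_t\rangle)+\theta_tE\big[g_t'(W_t)\phi_{t-1}(W_{t-1})^\top\big]p_{t-1,j}\Big),\\a_{t,ji}&=n^{-1/2}\phi_t(\langle x_{ji},u_t\rangle)^\top p_{t,j},\\v_t&=k^{-1}(I-P_t)X^\top a_t+b_t,\\u_{t+1}&=\eta_t(\sqrt d\,v_t)/\|\eta_t(\sqrt d\,v_t)\|.\end{aligned}$$

Here $\eta_t$ acts entrywise and $P_t$ projects onto $\operatorname{span}(u_{t-1},u_t)$. The vector $b_t$ lies in that span and satisfies $\langle b_t,u_l\rangle=E[(B+N_t)U_l]$ for $l=t-1,t$.

The vector $a_t$ need not be formed. Both $p_t$ and $X^\top a_t$ use the covariates only through group sums of polynomials of degree at most $\tau$, so the aggregates in (1) suffice.

**Analysis.** Apply Lemma 2.1 to the Gram–Schmidt bases of $\beta_0,u_0,u_1,\dots$ and of $a_0,a_1,\dots$, in the order produced, with $\beta_0$ first. Then $X\beta_0=\Gamma\beta_0$. Let $\omega_{ji}$ collect $\nu_{ji}$ and the $(j,i)$ entries of the vectors $\gamma_e$, and put $\hat\psi_t=f(y)-g_t(\Gamma u_t)$. We prove the following by induction.

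- $(\mathrm A_t)$ The empirical law of the rows of $\sqrt d(\beta_0,u_0,\dots,u_t)$ tends to that of $(B,U_0,\dots,U_t)$, in Wasserstein-2 distance and in probability.
- $(\mathrm B_t)$ $\sqrt n(Xu_t-\Gamma u_t)\simeq\theta_t\sqrt n\,a_{t-1}$.
- $(\mathrm C_t)$ $p_{t,j}\simeq M_t[\hat\psi_t]_j$ and $\sqrt n\,a_{t,ji}\simeq\phi_t((\Gamma u_t)_{ji})^\top p_{t,j}$. In particular, both arrays are bounded.
- $(\mathrm D_t)$ $\|v_t-\beta_0-Za_t/k\|=o_P(1)$.

Statements $(\mathrm A_0)$ and $(\mathrm B_0)$ are immediate. Assume $(\mathrm A_t)$, $(\mathrm B_t)$ and all earlier statements.

By Lemma 2.2(iii) and (i),

$$n^{-1/2}\sum_ig_t((Xu_t)_{ji})\simeq n^{-1/2}\sum_ig_t((\Gamma u_t)_{ji})+\theta_tE\big[g_t'(W_t)\phi_{t-1}(W_{t-1})^\top\big]p_{t-1,j}.$$

The last term is cancelled in the definition of $p_t$. Also $\bar E\hat\psi_t=0$ exactly, because $\|u_t\|=1$. This proves the first half of $(\mathrm C_t)$, and the second follows from $(\mathrm B_t)$. Lemma 2.2(i) and (ii) then give

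$$\langle a_l,a_{l'}\rangle/k\to E[A_lA_{l'}]\qquad(l,l'\le t).\tag{5}$$

Next take a unit vector $e\in\operatorname{span}(\beta_0,u_0,\dots,u_t)$ orthogonal to $u_t$ and $u_{t-1}$. Under $\bar E$, the variable $\Gamma e$ is centred and independent of $(\Gamma u_t,\Gamma u_{t-1})$. The correction term in Lemma 2.2(iii) is therefore negligible, and

$$\sum_i(\Gamma e)_{ji}\,a_{t,ji}\simeq[(\Gamma e)\,\phi_t(\Gamma u_t)]_j^\top M_t[\hat\psi_t]_j.$$

Differentiating the identity $\bar E[f(y)h_r(\Gamma u)]=\langle u,\beta_0\rangle^rf_r$ along the sphere gives

$$\bar E[f(y)\,(\Gamma e)\,h_r'(\Gamma u_t)]=r\langle u_t,\beta_0\rangle^{r-1}\langle e,\beta_0\rangle f_r.$$

The term $g_t$ in $\hat\psi_t$ contributes zero. By Lemma 2.2(ii),

$$\langle\Gamma e,a_t\rangle/k=\operatorname{tr}[M_t\xi'(q_t)]\,\langle e,\beta_0\rangle+o_P(1)=\langle e,\beta_0\rangle+o_P(1).$$

Lemma 2.1 now shows that $(I-P_t)(v_t-\beta_0-Za_t/k)$ has norm $o_P(1)$.

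By (5), each $\sqrt d\,Za_l/k$ is a combination of the vectors $\zeta_o$ with convergent coefficients. By the law of large numbers, their entries converge jointly with those of $\sqrt d(\beta_0,u_0)$ to $(N_0,\dots,N_t)$ and $(B,U_0)$. Together with the earlier statements $(\mathrm D_l)$, this gives $P_t(\beta_0+Za_t/k)=b_t+o_P(1)$. So $(\mathrm D_t)$ holds, and $(\mathrm A_{t+1})$ follows because $\eta_t$ is Lipschitz.

The same joint convergence and Gaussian integration by parts give

$$\langle\zeta_o,u_{t+1}\rangle=\theta_{t+1}\langle o,a_t\rangle+o_P(\sqrt d).$$

By Lemma 2.1, the vector $Xu_{t+1}-\Gamma u_{t+1}-\theta_{t+1}a_t$ lies in $\operatorname{span}(a_0,\dots,a_t)$ and has norm $o_P(\sqrt d)$. The limit in (5) is nonsingular, so its coefficients on the $a_l$ are $o_P(1)$. Each array $\sqrt n\,a_l$ is bounded, which proves $(\mathrm B_{t+1})$.

**Conclusion.** By $(\mathrm A_t)$, $\|\mu_tu_t-\beta_0\|^2\to1-q_t$.

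In case (b), approximate the conditional mean of $B$ in $L^2$ by nonconstant Lipschitz functions. By (4), this makes $q_{t+1}$ as close as desired to $1-\operatorname{mmse}_B(\alpha S(q_t))$.

In case (a), take $\eta_t$ linear. The algorithm is then rotation equivariant, so we may assume $B\equiv1$, and $q_{t+1}=\alpha S(q_t)/(1+\alpha S(q_t))$.

In both cases, continuity and compactness show that $q_t$ gains a fixed amount per step until it exceeds $q_*$. At that step, output $\mu_tu_t$. □

### 2.2. Proof of Theorem 1.2

*Proof.* The value of $\lambda_\tau$ is computed in Proposition 3.1. In (a), put $T=\{1,\dots,d\}$ and $\rho=1$; then $\tau\alpha>\rho$ because $\lambda_\tau\le\tau$. In (b), let $T$ be the support of $\beta_0$.

In both cases $z_j=F_j(\beta_0)$, and Theorem 1.1 gives a point within any prescribed distance $\delta_0$ of $\beta_0$. We show how to halve this distance repeatedly. The bounds below are uniform over the current point, so the data can be reused.

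**A lower bound on the Jacobian.** For small $\kappa>0$ let

$$\mathcal C=\{v:\|v_{T^c}\|_1\le\kappa\sqrt d\,\|v\|\}.$$

For unit $v\in\mathcal C$ and any $g\in\mathbb R^d$,

$$\langle g,v\rangle\le\|g_T\|+\sqrt{\kappa d}+\|(|g|-\kappa^{-1/2})_+\|.$$

So the Gaussian width $\mathsf w$ of these unit vectors is at most $(\sqrt\rho+o_\kappa(1))\sqrt d$ for large $d$.

By [Gordon 1988], an $m\times d$ standard Gaussian matrix $G$ satisfies $\|Gv\|\ge\sqrt{m-1}-\mathsf w-t$ for all such $v$, with probability at least $1-e^{-t^2/2}$. Stack independent $\tau\times d$ standard Gaussian blocks $G_1,\dots,G_k$, and take a union bound over all ways of deleting $\lceil6\kappa k\rceil$ blocks. Since $\tau\alpha>\rho$, we can fix $\kappa$ and $c_0>0$ so that w.h.p.

$$\#\{j:\|G_jv\|\ge c_0\|v\|\}\ge6\kappa k\qquad\text{for every }v\in\mathcal C.\tag{6}$$

For $v\perp\beta_0$, the $r$-th entry of $J_j(\beta_0)v$ is $n^{-1/2}\sum_ih_r'(y_{ji})\langle x_{ji},v\rangle$. Conditioning on the responses, we can choose the $G_j$ so that

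$$J_j(\beta_0)v=Q_j^{1/2}G_jv\quad(v\perp\beta_0),\qquad(Q_j)_{rr'}=n^{-1}\sum_ih_r'(y_{ji})h_{r'}'(y_{ji}).$$

By Lemma 2.2, $Q_j\simeq\operatorname{diag}(1,\dots,\tau)$. Take $K=K(\kappa)$ large. For all but $\kappa k$ groups, $Q_j\succeq I/4$ and both $\|G_j\beta_0\|$ and $\|J_j(\beta_0)\beta_0\|$ are at most $K$. For these groups and all $v$,

$$\|J_j(\beta_0)v\|\ge\tfrac12\|G_jv\|-2K|\langle v,\beta_0\rangle|.\tag{7}$$

**An approximate support.** In (a), put $\hat T=T$. In (b), let $\hat T$ consist of the coordinates where the initial point exceeds $\sqrt{\delta_0/d}$ in absolute value. The symmetric difference of $\hat T$ and $T$ has size at most

$$\big(\delta_0+P(0<|B|\le2\sqrt{\delta_0})+o(1)\big)d,$$

which is below $\kappa^2d$ for small $\delta_0$. As in [Vaswani & Lu 2010], we penalise only the coordinates outside $\hat T$.

**One round.** Suppose $\|u-\beta_0\|\le\delta\le\delta_0$. Find weights as in Lemma 2.3(ii) by semidefinite programming. Reset $w_j$ to zero whenever $\|z_j-F_j(u)\|>K\delta$. By Lemma 2.3(i), we still have $\sum_jw_j\ge(1-2\kappa)k$. Let $u^+$ minimise $\|b_{\hat T^c}\|_1$ over all $b$ satisfying

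$$\begin{gathered}\|b-u\|\le\delta,\qquad\big|1-\|u\|^2-2\langle u,b-u\rangle\big|\le\delta^2,\\\sum_jw_j\|z_j-F_j(u)-J_j(u)(b-u)\|\le\kappa c_0k\delta/8.\end{gathered}\tag{8}$$

The vector $\beta_0$ satisfies the first two constraints. For the third, Lemma 2.3(i) shows that at most $Ck\delta^{1/(2\tau)}$ groups have $\|R_j(u)\|>\delta^{3/2}$. On those with $w_j>0$, use $\|R_j(u)\|\le K\delta+\|J_j(u)(\beta_0-u)\|$, Cauchy–Schwarz and Lemma 2.3(ii). This gives

$$\sum_jw_j\|R_j(u)\|\le k\delta\big(\delta^{1/2}+CK\delta^{1/(4\tau)}\big).$$

So $\beta_0$ is feasible if $\delta_0$ is small.

Put $v=u^+-\beta_0$. Minimality gives $\|v_{\hat T^c\setminus T}\|_1\le\|v_{T\setminus\hat T}\|_1$. Hence $\|v_{T^c}\|_1\le\|v_{\hat T\triangle T}\|_1$, and $v\in\mathcal C$. Feasibility of both points gives

$$|\langle v,\beta_0\rangle|\le3\delta^2,\qquad\sum_jw_j\|J_j(u)v\|\le\kappa c_0k\delta/4.\tag{9}$$

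Suppose $\|v\|>\delta/2$. By Lemma 2.3(i), all but $\kappa k$ groups have $\|(J_j(u)-J_j(\beta_0))v\|\le K\delta\|v\|$. With (6) and (7), at least $4\kappa k$ groups therefore satisfy

$$\|J_j(u)v\|\ge(c_0/2-13K\delta)\|v\|\ge c_0\|v\|/4,$$

provided $\delta_0$ is small. Their total weight is at least $2\kappa k$, which contradicts (9). Thus $\|u^+-\beta_0\|\le\delta/2$, and repeating the round proves (a) and (b).

For (c), fix the covariates. The response moments define a polynomial map from the unit sphere of $\mathbb R^T$ to $\mathbb R^{k\tau}$. Its differential attains its maximal rank on an open set of full measure. There, by the constant rank theorem, the fibres have dimension at least $s-1-k\tau>0$. Rotation invariance in $\mathbb R^T$ transfers the conclusion from almost every $\beta_0$ to each fixed $\beta_0$, almost surely. □

### 2.3. Proof of Theorem 1.3

*Proof.* Put $m=kL$ and $\vartheta=\log(d/s)/\log n$, so that $m_*=2s(1+\vartheta)$. Let $\Pi$ be the law of a uniform unit vector on a uniform support of size $s$. Any ball of radius $r$ has $\Pi$-mass at most $(Cr)^{s-1}$.

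Let $\mathcal K$ be the set of unit vectors that reproduce all the histograms. We compare its total mass with its mass near, or far from, $\beta_0$. Bounding the mass of a consistent set by counting cells is an idea used in [Haussler et al. 1994].

**(a)** Fix a set $T$ of size $s$ containing the support. The $nm$ hyperplanes $\langle x_{ji},u\rangle=c_b$ divide the unit sphere of $\mathbb R^T$ into classes by sign pattern. By [Warren 1968], $M\ge p$ quadratics in $p$ variables have at most $(8eM/p)^p$ strict sign patterns. Stereographic projection thus bounds the number of classes by $R=(8enm/(s-1))^{s-1}$.

A uniform point lies in a class of measure below $e^{-s}/R$ with probability at most $e^{-s}$. By rotation invariance, the same holds for the fixed point $\beta_0$. Dividing by $\binom ds$, we obtain w.h.p.

$$\Pi(\mathcal K)\ge C^{-m}(s/d)^sn^{-(s-1)}.$$

By Lemma 2.4 and a sum over dyadic shells, the part of $\mathcal K$ at distance more than $r$ from $\pm\beta_0$ has expected mass at most $C^mn^{-m/2}r^{s-1-m/2}$. By Markov's inequality, for $r\ge1/n$ its share of $\Pi(\mathcal K)$ is w.h.p. at most

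$$C^m(d/s)^s(nr)^{-(m/2-s)}.$$

Take $r=K(d/s)^{s/(m/2-s)}/n$. Since $m/2-s\ge\varepsilon m/(2+2\varepsilon)$, the share tends to zero for large $K$. Since also $m/2-s\ge\max\{\varepsilon,(1+\varepsilon)\vartheta\}s$, this $r$ is at most the claimed bound. So a draw $\hat u$ from $\Pi(\cdot\mid\mathcal K)$ is w.h.p. within $r$ of $\beta_0$ or $-\beta_0$.

It remains to choose the sign. Let $z_{j,1}$ be the centred count above $c_1$, divided by $\sqrt n$, and put $v=n^{-1/2}\sum_{j,i}z_{j,1}x_{ji}$. Then $\langle v,\beta_0\rangle/k$ tends to $E[W1\{W>c_1\}]>0$.

Given the responses, the part of $v$ orthogonal to $\beta_0$ is Gaussian with variance $O_P(k)$ in each direction. Its largest inner product with a $2s$-sparse unit vector is therefore

$$O_P\big(\sqrt{ks\log(ed/s)}\big)=O_P\big(k\sqrt{\log n}\big).$$

As $r\sqrt{\log n}\to0$, the estimator $\operatorname{sign}\langle v,\hat u\rangle\cdot\hat u$ has the correct sign w.h.p.

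**(b)** We may assume $\varepsilon<1/4$ and, by adding groups, $m\ge s$. Draw $\beta_0$ from $\Pi$. The posterior is then $\Pi(\cdot\mid\mathcal K)$.

The vector of counts above the cut points lies in $\mathbb Z^m$, and its mean does not depend on $\beta_0$. By Chebyshev's inequality, it lies w.h.p. within $\sqrt{mn}$ of that mean. This ball contains at most $(C\sqrt n)^m$ lattice points. Given the covariates, those of prior probability below $e^{-m}(C\sqrt n)^{-m}$ have total probability at most $e^{-m}$. Hence w.h.p.

$$\Pi(\mathcal K)\ge C^{-m}n^{-m/2}.\tag{10}$$

For small $r_0=r_0(\varepsilon)$, w.h.p. every set of at least $\varepsilon s/2$ nonzero entries of $\beta_0$ has norm above $r_0$. This holds because the nonzero entries of $\sqrt s\,\beta_0$ have an asymptotically normal empirical law. A vector within $r_0$ of $\beta_0$ therefore misses fewer than $\varepsilon s/2$ points of its support. The probability of such a support is

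$$\sum_{l<\varepsilon s/2}\binom sl\binom{d-s}l\Big/\binom ds\le C^s(s/d)^{(1-\varepsilon/2)s}.$$

Combine this with the bound on balls, Lemma 2.4, Markov's inequality and (10). W.h.p. the posterior mass within $r_0$ of $\beta_0$ is at most

$$C^mn^{-(1-\varepsilon/2)\vartheta s}\sum_rr^{s-1-m/2},\tag{11}$$

where $r$ runs over the numbers $2^{-l}r_0\ge1/(2n)$, $l\geq 0$, and $C$ does not depend on $r_0$. There are two cases.

- If $\vartheta\le\varepsilon/2$, then $m/2\le(1-\varepsilon/2)s$. So (11) is at most $C^sr_0^{\varepsilon s/2-1}$, which tends to zero for small $r_0$.
- If $\vartheta>\varepsilon/2$, then $m/2-s\le(1-\varepsilon)\vartheta s$ and $m=O(\vartheta s)$. So (11) is at most $C^mn^{2-\varepsilon\vartheta s/2}$, which also tends to zero.

Thus two independent posterior draws are within $r_0$ of each other with probability $o(1)$. By Jensen's inequality, this probability is at least $P(\|\hat\beta-\beta_0\|\le r_0/2)^2$ for any estimator. This proves (b).

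**(c)** As $\tau\to\infty$, the function $S$ converges uniformly on $[0,q_*]$ to its value at $\tau=\infty$. By Proposition 3.1(b) and $S(0)>0$, condition (a) of Theorem 1.1 holds for large $\tau$. Take $q_*=1-\varepsilon^2$. □

## 3. Moments Beyond the Fourth

It remains to evaluate the condition of Theorem 1.1.

**Proposition 3.1.**

*(a) $\lambda_\tau=\tau$ for $\tau\le4$, and $\lambda_\tau<\tau$ for $\tau\ge5$.*

*(b) For $\sigma=0$, $\tau=\infty$ and a single cut point with $|c_1|\le2$, we have $(1-q)S(q)\ge q/2$.*

*(c) For every $f$ and $\sigma$ we have $S(q)\le S_\tau(q)$. Moreover $\lambda_\tau<5.5$ for every $\tau$.*

Part (a) says that the method extracts the full value of each of the first four moments, but not of the fifth. Numerically, $\lambda_5\approx4.95$, $\lambda_6\approx5.24$ and $\lim_\tau\lambda_\tau\approx5.42$. Part (c) says that no other summary of the responses improves on moments in Theorem 1.1. For unstructured $\beta_0$, that theorem therefore never saves a factor of $5.5$ in the number of groups. Whether some other polynomial-time method can do so remains open.

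The saving survives noise. With $f=(h_r(\cdot/\sqrt{1+\sigma^2}))_{r\le\tau}$, formula (2) gives

$$S(q)=\frac{S_\tau\big(q/(1+\sigma^2)\big)}{1+\sigma^2}\ge\frac{\lambda_\tau q}{(1+\sigma^2)(1+\sigma^2-q)}.$$

If $\alpha\lambda_\tau>1+\sigma^2$, Theorem 1.1(a) therefore attains any squared error above

$$\frac{\sigma^2(1+\sigma^2)}{\alpha\lambda_\tau-1-\sigma^2}.$$

For $\tau\le4$ and small $\sigma$, this matches to first order the error $\sigma^2/(\alpha\tau-1)$ of least squares on $\tau k$ individual records.

*Proof.* (a) Write

$$\Lambda_\tau(q)=\frac{(1-q)S_\tau(q)}q=\sum_{r\le\tau}\frac{rq^{r-2}}{1+q+\dots+q^{r-1}}.$$

This tends to $\tau$ as $q\to1$. For $\tau\le4$, the ratio $(\Lambda_\tau(q)-\tau)/(1-q)$ is the sum of the first $\tau$ of the terms

$$\frac1q,\qquad\frac1{1+q},\qquad-\frac{1-q}{1+q+q^2},\qquad-\frac{1+2q-q^2}{1+q+q^2+q^3}.$$

The second term outweighs the third. The first outweighs the fourth because $q^2\le1+2q^3$. Hence $\lambda_\tau=\tau$.

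On the other hand,

$$\Lambda_5(2/3)=\frac32+\frac65+\frac{18}{19}+\frac{48}{65}+\frac{120}{211}<5.$$

Every later summand is at most one by the inequality of arithmetic and geometric means. So $\lambda_\tau<\tau$ for $\tau\ge5$.

(b) Here $\xi(q)$ is the covariance of the indicators that two $q$-correlated standard normals exceed $c_1$. Its derivative is their joint density at $(c_1,c_1)$. Thus

$$\xi'(q)=\frac{e^{-c_1^2/(1+q)}}{2\pi\sqrt{1-q^2}},\qquad\Delta(q)=\int_q^1\xi'(t)\,dt\le\frac{e^{-c_1^2/2}\sqrt{1-q}}{\pi\sqrt{1+q}}.$$

Since $c_1^2\le4$ and $\log(1/q)\ge2(1-q)/(1+q)$,

$$(1-q)S(q)\ge\frac12\exp\Big(-\frac{c_1^2(1-q)}{2(1+q)}\Big)\ge\frac q2.$$

(c) Bessel's inequality gives $\Delta(q)\succeq(1-q^r)f_rf_r^\top$, so $f_r^\top\Delta(q)^{-1}f_r\le1/(1-q^r)$. Multiplying by $rq^{r-1}$ and summing gives $S\le S_\tau$. Finally,

$$\lambda_\tau\le\Lambda_\tau(1/2)\le2\sum_{r\ge1}\frac r{2^r-1}<5.5,$$

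because the first eight terms of the series sum to less than $2.705$ and the rest to less than $0.04$. □
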